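\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
\right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\Ma}{\mathfrak{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dom}{Dom}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{The square root of an infinite elliptic system:\\ Kato's estimate and Taylor expansions under Macaev's condition}
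\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kato's square root estimate holds for finite elliptic systems and fails for abstract sectorial forms. We find the threshold between these two situations. Let $L=-\dv A\nabla$ act on $\ell^2$-valued functions on $\RR^d$, with $A$ bounded, measurable and uniformly accretive, and let $(\eta_j)$ be a nonincreasing sequence. The domain of $L^{1/2}$ is $H^1$ for every such $A$ whose perturbation $A(x)-I$ has singular values at most $\eta_j$ if and only if $\sum_j\eta_j/j<\infty$. For fixed $d$ and fixed ellipticity bounds, the Kato constant is at most exponential in this sum, whatever the number of equations, and exponential growth does occur. Under the same summability condition we obtain a Taylor expansion of the square root at any order, with remainder estimates independent of the number of equations.
\end{abstract}

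\section{Introduction}

Perturbation bounds for the principal square root are used in numerical linear algebra, in filtering and in partial differential equations. For a positive definite matrix $P$, Del Moral and Niclas~\cite{dn} computed all the Fr\'echet derivatives of the square root. They bounded the Taylor remainders of $(P+E)^{1/2}$ in terms of Catalan numbers, of $\Vert E\Vert$ and of negative powers of $\lambda_{min}(P)$; see also~\cite{carlsson,schweitzer}. Such bounds say nothing when $P$ is the Laplacian and $E$ is a change of its coefficients. The perturbation must then be measured by $P^{-1/2}EP^{-1/2}$, and the error relative to $P^{1/2}$. The size of the matrices now matters: the first order bound of Mathias~\cite{mathias} contains its logarithm.

For operators, this relative perturbation problem is the square root problem of Kato~\cite{kato}. McIntosh~\cite{mc72} showed that the answer is negative for abstract forms. For divergence form operators it is positive. This was proved on the line by Coifman, McIntosh and Meyer~\cite{cmm}, and then for small perturbations of the Laplacian by summing the Taylor series (see~\cite{journe,at}). The general case is due to Auscher, Hofmann, Lacey, McIntosh and Tchamitchian~\cite{ahlmt}, and finite systems are treated in~\cite{ahmt}. Later extensions cover Banach space valued unknowns~\cite{hmp}, some anisotropic degeneracies~\cite{br}, Robin conditions~\cite{ber} and kinetic operators~\cite{nystrom}. In these results the coefficients are finite matrices, and the constants depend on their size.

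Systems with infinitely many equations lie between the two situations. This article determines how fast the singular values of a perturbation of a constant coefficient system must decay for Kato's estimate and the Taylor expansion to survive.

Let $d\geq 1$ be an integer, let $1\leq m\leq\infty$, and put $r=dm$ and $\CC^\infty=\ell^2$. We write $L^2$ and $H^1$ for the usual spaces of functions $f:\RR^d\to\CC^m$, and we regard $\nabla f$ as $\CC^r$-valued. For $\kappa\geq 1$, let $\Ea_\kappa$ be the set of strongly measurable functions $A$ on $\RR^d$, with values in the operators on $\CC^r$, such that almost everywhere
$$
\re A(x):=\tfrac12\,(A(x)+A(x)^*)\geq I\qquad\mbox{and}\qquad \Vert A(x)\Vert\leq\kappa .
$$
The form $\langle A\nabla f,\nabla g\rangle$ on $H^1$ defines an injective maximal accretive operator $L_A=-\dv A\nabla$, with adjoint $L_{A^*}$. The same holds for positive multiples of $A$. We consider the square root function and the operator norm
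$$
\varphi(A)=L_A^{1/2},\qquad
\vertiii{T}=\sup\left\{\Vert Tf\Vert~:~f\in H^1,~\Vert\nabla f\Vert\leq 1\right\}.
$$
Let $s_j(h)$ be the $j$-th singular value of an operator $h$, that is, its distance to the operators of rank less than $j$. For an operator valued function $H$ we set
$$
\Vert H\Vert_\infty=\esssup_x\Vert H(x)\Vert,\qquad
\Vert H\Vert_\Ma=\sum_{j\geq 1}\frac1j~\esssup_x s_j(H(x)),
$$
and we let $\Ma$ be the space where the latter is finite. Replacing $s_j$ by $(s_1+\cdots+s_j)/j$ gives a norm lying between $\Vert\cdot\Vert_\Ma$ and $2\Vert\cdot\Vert_\Ma$. In particular $\Vert\cdot\Vert_\Ma$ satisfies the triangle inequality up to a factor $2$.

\begin{theo}\label{th-kato}
Let $A,A_0\in\Ea_\kappa$, with $A_0$ constant and $\Vert A-A_0\Vert_\Ma\leq\mu<\infty$. Then $\dom(L_A^{1/2})=H^1$, and for any $f\in H^1$
\begin{equation}\label{kato}
K^{-1}\,\Vert\nabla f\Vert\leq\Vert L_A^{1/2}f\Vert\leq K\,\Vert\nabla f\Vert
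\qquad\mbox{with}\qquad K=C\,\sqrt{\log(2d)}~e^{C\mu}.
\end{equation}
The constant $C$ depends only on $\kappa$.
\end{theo}

Neither the summability condition nor the exponential can be improved, for any sequence of singular values.

\begin{theo}\label{th-sharp}
Let $1\geq\eta_1\geq\eta_2\geq\cdots\geq 0$. Call $H$ admissible if $H(x)^*=-H(x)$ and $s_j(H(x))\leq\eta_j$ for all $j$ and $x$, so that $I+H\in\Ea_2$.
\begin{enumerate}
\item[(i)] If $m<\infty$, there is an admissible $H$ such that
$$
\vertiii{\varphi(I+H)}\geq c~\exp\Big(c\sum_{j\leq r}\eta_j/j\Big),
$$
where $c>0$ is a universal constant.
\item[(ii)] If $m=\infty$ and $\sum_j\eta_j/j=\infty$, there is an admissible $H$ such that $H^1\not\subset\dom(L_{I+\epsilon H}^{1/2})$ for every $\epsilon\in(0,1]$.
\end{enumerate}
\end{theo}

As in~\cite{dn}, we write $\nabla^n\varphi(A)\cdot H$ for the $n$-th Fr\'echet derivative evaluated at $(H,\ldots,H)$, and
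$$
\overline{\nabla}^{n+1}\varphi[A,H]=\varphi(A+H)-\sum_{0\leq k\leq n}\frac1{k!}~\nabla^k\varphi(A)\cdot H .
$$

\begin{theo}\label{th-taylor}
Under the assumptions of theorem~\ref{th-kato}, the map $H\mapsto\varphi(A+H)$ is holomorphic, for the norm $\vertiii{\cdot}$, on the open set of those $H\in\Ma$ for which $\re(A+H)$ is uniformly positive. For any $n\geq1$ and $H\in\Ma$,
\begin{equation}\label{taylor}
\frac1{n!}~\vertiii{\nabla^n\varphi(A)\cdot H}\leq C^{n}\,\sqrt{\log(2d)}~e^{C\mu}\left(\Vert H\Vert_\infty+\frac{\Vert H\Vert_\Ma}{n}\right)^n ,
\end{equation}
where $C$ depends only on $\kappa$. If in addition $A+H\in\Ea_\kappa$ and $\Vert A+H-A_0\Vert_\Ma\leq\mu$, then the remainder $\overline{\nabla}^{n}\varphi[A,H]$ is bounded by the right-hand side of (\ref{taylor}). The Taylor series converges for every $H\in\Ma$ with $\Vert H\Vert_\infty<1$.
\end{theo}

Some comments are in order.

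Theorems~\ref{th-kato} and~\ref{th-sharp} give the equivalence stated in the abstract, after multiplying $A$ by a constant. No smallness is required. For instance, Kato's estimate holds if $A(x)-A_0$ is bounded in a Schatten class of any finite exponent. It holds for all coefficients with $s_j(A(x)-I)=O((\log j)^{-\alpha})$, uniformly in $x$, exactly when $\alpha>1$. Two quantitative questions are left open. We do not know whether the factor $\sqrt{\log(2d)}$ is needed, and we do not determine the best constant in the exponent.

The results contain a statement about matrices. Let $P$ be positive definite, let $E$ be a matrix of the same size, and put $h=P^{-1/2}EP^{-1/2}$. We check in section~\ref{sec-taylor} that, with a universal constant $C$,
\begin{equation}\label{matrix}
\frac1{n!}\left\Vert\frac{d^n}{dz^n}\Big|_{z=0}(P+zE)^{1/2}\,P^{-1/2}\right\Vert
\leq C^n\Big(\Vert h\Vert+\frac1n\sum_j\frac{s_j(h)}{j}\Big)^n .
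\end{equation}
Neither $\lambda_{min}(P)$ nor the size of $P$ appears. For $n=1$, the inequality $s_j(h)\leq\Vert h\Vert$ gives back the logarithm of~\cite{mathias}, up to a constant factor.

The condition $\sum_js_j(h)/j<\infty$ defines the ideal of Macaev~\cite{macaev}. It governs triangular truncation and triangular factorization of a single compact operator in the theory of Gohberg and Krein~\cite{gk}. That theory does not apply here, since a nonzero multiplication operator is not compact. Indeed, the case $m=1$ of theorem~\ref{th-kato} is already the theorem of~\cite{ahlmt}, which we do not use. The proofs in~\cite{ahlmt,ahmt} do not apply either. They cover a space of matrices by finitely many cones and then use the Carleson embedding theorem, which fails for operator valued measures~\cite{nptv}.

Our proof starts from the subadditive cell problems of quantitative homogenization, developed by Armstrong and Smart~\cite{as} and, without symmetry, by Armstrong, Kuusi and Mourrat~\cite{am,akm,ak}. The matrices $M_Q$ below, and the use of a Caccioppoli inequality to control a duality gap, come from these works. We average over random grids, as in~\cite{ntv}. The main new step is proposition~\ref{prop-main}. It replaces the operator valued Carleson embedding by a Gronwall inequality along finer and finer families of stopping times. The binary splitting used there is that of Rademacher and Menshov. The examples of theorem~\ref{th-sharp} follow McIntosh~\cite{mc72} in coupling lacunary frequencies through a matrix with a large triangular part. Our matrix is a ternary relative of Petermichl's dyadic shift~\cite{petermichl}.

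\section{Proof of theorem~\ref{th-kato}}

In this section $L=L_A$, $S=\re A$ and $\Vert w\Vert_S^2=\langle Sw,w\rangle$. We write $a\lesssim b$ when $a\leq Cb$ with $C$ depending only on $\kappa$. We assume $m<\infty$ until the last step.

Put $\Theta_s=sL(1+s^2L)^{-1}$. McIntosh's quadratic estimates (\cite{mc86}, \cite[chapter 7]{haase}) give the following fact for any injective maximal accretive operator. A vector $f$ belongs to $\dom(L^{1/2})$ if and only if the integral below is finite, and then
\begin{equation}\label{quad}
C_0^{-1}\,\Vert L^{1/2}f\Vert^2\leq\int_0^\infty\Vert\Theta_sf\Vert^2~\frac{ds}{s}\leq C_0\,\Vert L^{1/2}f\Vert^2 .
\end{equation}
The constant $C_0$ is universal, because this class of operators is stable under direct sums.

\subsection*{The cell problem}

Let $Q$ be a cube. In this step norms and scalar products are those of $L^2(Q;\CC^r)$. Let $\Na(Q)$ be the orthogonal complement of the closed subspace $\nabla H^1(Q)$, and let
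$$
\Aa(Q)=\left\{w\in\nabla H^1(Q)~:~\langle A\nabla\zeta,w\rangle=0~\mbox{ for all }\zeta\in H^1_0(Q)\right\}.
$$
For $\zeta\in H^1_0(Q)$ and $\psi\in\Na(Q)$, pairing with $\nabla\zeta$ gives
\begin{equation}\label{coerc}
\Vert\nabla\zeta\Vert\leq\Vert A\nabla\zeta-\psi\Vert .
\end{equation}
So the sum $A\nabla H^1_0(Q)+\Na(Q)$ is direct and closed, and it equals $\Aa(Q)^\perp$. For each $e=(p,q)\in\CC^r\times\CC^r$ we therefore have a unique decomposition
\begin{equation}\label{cell}
q-Ap=Sw+A\nabla\zeta-\psi,\qquad w\in\Aa(Q),\quad\zeta\in H^1_0(Q),\quad\psi\in\Na(Q).
\end{equation}
Here $w$ is the $S$-orthogonal projection of $S^{-1}(q-Ap)$ on $\Aa(Q)$. The functions $w=w_Q(e)$ and $\zeta=\zeta_Q(e)$ are linear in $e$, and by (\ref{coerc})
\begin{equation}\label{bound}
\Vert w_Q(e)\Vert+\Vert\nabla\zeta_Q(e)\Vert\lesssim|Q|^{1/2}\,|e| .
\end{equation}
Define a positive semidefinite matrix $M_Q$, with $(r\times r)$-blocks $M_Q^{ab}$, by
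$$
|Q|\,\langle M_Qe,e'\rangle=\langle Sw_Q(e),w_Q(e')\rangle=\langle w_Q(e),q'-Ap'\rangle,\qquad e'=(p',q').
$$
Then $\Vert M_Q\Vert\lesssim1$, and the second component of $M_Qe$ is the mean of $w_Q(e)$. Take $p=0$ in (\ref{cell}). Pairing with $\nabla\zeta$ gives $\Vert\nabla\zeta\Vert\leq\Vert Sw\Vert$. Since $\psi$ has mean zero, taking means gives $|Q|^{1/2}|q|\lesssim\Vert w\Vert$. Thus $\Vert(M_Q^{22})^{-1}\Vert\lesssim1$. We set
$$
X_Q=-(M_Q^{22})^{-1}M_Q^{21}.
$$
Then $\Vert X_Q\Vert\lesssim1$, the function $w_Q(p,X_Qp)$ has mean zero, and
\begin{equation}\label{square}
\Vert w_Q(p,q)\Vert_S^2=\Vert w_Q(p,X_Qp)\Vert_S^2+|Q|~\big|(M_Q^{22})^{1/2}(q-X_Qp)\big|^2 .
\end{equation}

Now cut $Q$ into finitely many cubes, solve (\ref{cell}) in each of them with the same $e$, and glue the solutions into $(w',\zeta',\psi')$. We have $\zeta'\in H^1_0(Q)$ and $\psi'\in\Na(Q)$. Hence $S(w'-w)=A\nabla(\zeta-\zeta')-(\psi-\psi')$ is orthogonal to $w$. With (\ref{coerc}) this gives
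\begin{equation}\label{pyth}
\Vert w'-w\Vert_S^2=\Vert w'\Vert_S^2-\Vert w\Vert_S^2,\qquad
\Vert\nabla(\zeta'-\zeta)\Vert\lesssim\Vert w'-w\Vert .
\end{equation}

All of this remains true, with other constants, for coefficients with real part at least $I/2$ and norm at most $2\kappa$. Let $A$ and $\tilde A$ be two such coefficients, put $B=A-\tilde A$, and let $(\tilde w,\tilde\zeta,\tilde\psi)$ solve (\ref{cell}) for $\tilde A$ and the same $e$. We claim that
\begin{equation}\label{stab}
\Vert w-\tilde w\Vert\lesssim\delta:=\Vert B\tilde w\Vert+\Vert B^*\tilde w\Vert+\Vert B(p+\nabla\tilde\zeta)\Vert .
\end{equation}
Indeed, $u=w-\tilde w$ and $v=\zeta-\tilde\zeta$ satisfy
$$
Su+A\nabla v-(\psi-\tilde\psi)=-(\re B)\tilde w-B(p+\nabla\tilde\zeta),\qquad
\langle A\nabla v,u\rangle=-\langle\nabla v,B^*\tilde w\rangle .
$$
Pairing the first identity with $\nabla v$ gives $\Vert\nabla v\Vert\lesssim\Vert u\Vert+\delta$. Pairing it with the gradient $u$ gives $\Vert u\Vert^2\lesssim\delta\,(\Vert u\Vert+\Vert\nabla v\Vert)$, and (\ref{stab}) follows.

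\subsection*{A Caccioppoli inequality}

Let $\rho=2^{15}\lceil\kappa\rceil^3d^3$. The children of a cube $Q$ of side $\ell$ are the $\rho^d$ cubes of side $\ell/\rho$ which tile it. The rim $Q^\partial$ is the set of points of $Q$ within distance $\ell/(16d)$ of $\partial Q$. It is a union of children, and $|Q^\partial|\leq|Q|/8$.

\begin{lem}\label{lem-cacc}
Let $w\in\Aa(Q)$, and let $W$ be equal on each child of $Q$ to the mean of $w$ on that child. Then
$$
\int_Q|w|^2\leq2\kappa^2\int_Q|W|^2+2\int_{Q^\partial}|w|^2 .
$$
\end{lem}

\begin{proof}
We may take $\ell=1$. Put $h=1/(32d)$ and $\epsilon=h/(8\kappa\sqrt d)$. Choose $0\leq\chi\leq1$ with $|\nabla\chi|\leq1/h$, equal to $1$ on $Q\setminus Q^\partial$ and to $0$ within distance $h$ of $\partial Q$. For $x$ in the support $U$ of $\chi$, let $u^\epsilon(x)$ be the mean of a function $u$ over $x+[0,\epsilon]^d\subset Q$. Write $w=\nabla v$. Then
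$$
\Vert v-v^\epsilon\Vert_{L^2(U)}\leq\epsilon\sqrt d~\Vert w\Vert .
$$
The children contained in $x+[0,\epsilon]^d$ do not contribute to $(w-W)^\epsilon(x)$. The other children cover a fraction at most $2d/(\rho\epsilon)\leq(8\kappa)^{-2}$ of that cube. By the Cauchy--Schwarz inequality $|(w-W)^\epsilon|^2\leq(8\kappa)^{-2}(|w-W|^2)^\epsilon$, so that
$$
\Vert\nabla v^\epsilon\Vert_{L^2(U)}\leq\Vert W\Vert+(8\kappa)^{-1}\Vert w\Vert .
$$
Taking $\zeta=\chi(v-v^\epsilon)$ in the definition of $\Aa(Q)$, we get
$$
\int\chi|w|^2\leq\kappa\Vert w\Vert\left(\Vert\nabla v^\epsilon\Vert_{L^2(U)}+h^{-1}\Vert v-v^\epsilon\Vert_{L^2(U)}\right)
\leq\kappa\Vert w\Vert\Vert W\Vert+\tfrac14\Vert w\Vert^2 .
$$
The right-hand side is at most $\kappa^2\Vert W\Vert^2+\frac12\Vert w\Vert^2$, which proves the lemma.
\end{proof}

\subsection*{The main estimate}

Fix $t\in[1,\rho]$ and put $t_k=t\rho^{-k}$ for $k\in\ZZ$. Let $(\iota_l)_{l\in\ZZ}$ be independent and uniform on $\{0,\ldots,\rho-1\}^d$, and let $\EE$ denote the expectation over these variables. Let $\Da_k$ be the grid of cubes of side $t_k$ with a vertex at $\sum_{l>k}t_l\iota_l$. Each $\Da_k$ is a uniformly shifted grid, and $\Da_{k+1}$ consists of the children of the cubes of $\Da_k$. Given $\Da_{k+1}$, the position of any of its cubes inside its parent is uniform. We denote by $E_k$ the operator of averaging over the cubes of $\Da_k$.

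If $e$ is constant on each $Q\in\Da_k$, we write $w_k[e]$ and $\zeta_k[e]$ for the functions equal to $w_Q(e)$ and $\zeta_Q(e)$ on each $Q$. Similarly $M_k=M_Q$ and $X_k=X_Q$ on $Q\in\Da_k$. By (\ref{pyth}),
$$
\tau_k:=E_kM_{k+1}-M_k\geq0 .
$$
Fix $F\in L^2(\RR^d;\CC^r)$, and set
$$
p_k=E_kF,\qquad q_k=X_kp_k,\qquad e_k=(p_k,q_k),\qquad z_k=w_k[e_k],\qquad \theta_k=\zeta_k[e_k],
$$
$$
b_k=\Vert\tau_k^{1/2}e_k\Vert+\Vert e_{k+1}-e_k\Vert .
$$
The function $z_k$ depends on the grids only through $\Da_k$. It satisfies $E_kz_k=0$ and $\Vert z_k\Vert\lesssim\Vert F\Vert$. By (\ref{bound}) and (\ref{pyth}),
\begin{equation}\label{incr}
\Vert z_{k+1}-z_k\Vert+\Vert\nabla(\theta_{k+1}-\theta_k)\Vert\lesssim b_k .
\end{equation}

\begin{prop}\label{prop-main}
We have $\displaystyle\sum_{k\in\ZZ}\EE\left(b_k^2+\Vert z_k\Vert^2\right)\lesssim e^{C\mu}\,\Vert F\Vert^2$.
\end{prop}

To prove it we fix integers $k_0<k_1$. No constant will depend on them. Put
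$$
Z^2=\sum_{k_0\leq k\leq k_1}\Vert z_k\Vert^2,\qquad G^2=\Vert F\Vert^2+Z\,\Vert F\Vert .
$$
In the next two lemmas the grids are fixed.

A stopping time is a map $\sigma:\RR^d\to\{k_0,\ldots,k_1\}$ such that each set $\{\sigma=k\}$ is a union of cubes of $\Da_k$. We call these the cubes of $\sigma$. The functions $p_\sigma$, $e_\sigma$, $z_\sigma$, $X_\sigma$ and $w_\sigma[e]$ are defined cube by cube. If $\sigma\leq\sigma'$ and $e$ is constant on the cubes of $\sigma$, then (\ref{pyth}) gives
\begin{equation}\label{stop}
\Vert w_{\sigma'}[e]-w_\sigma[e]\Vert_S^2=\Vert w_{\sigma'}[e]\Vert_S^2-\Vert w_\sigma[e]\Vert_S^2
=\int\sum_{\sigma\leq k<\sigma'}|\tau_k^{1/2}e|^2 .
\end{equation}
A chain is a finite sequence of stopping times $k_0=\sigma_0\leq\sigma_1\leq\cdots\leq\sigma_N=k_1$. With a chain we associate
$$
T^2=\sum_n\int\sum_{\sigma_n\leq k<\sigma_{n+1}}|\tau_k^{1/2}e_{\sigma_n}|^2,\qquad
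V^2=\sum_n\Vert e_{\sigma_{n+1}}-e_{\sigma_n}\Vert^2 .
$$
We write $T_*$ and $V_*$ for the values given by the full chain $\sigma_n=k_0+n$.

\begin{lem}\label{lem-var}
For any chain, $V\lesssim T+G$.
\end{lem}

\begin{proof}
Let $\sigma\leq\sigma'$ be consecutive terms and put $\Delta p=p_{\sigma'}-p_\sigma$. We apply (\ref{square}) to $e_\sigma$ on the cubes of $\sigma'$, and then (\ref{stop}). This gives
$$
\Vert(X_{\sigma'}-X_\sigma)p_\sigma\Vert^2\lesssim
\Vert z_\sigma\Vert_S^2+\int\sum_{\sigma\leq k<\sigma'}|\tau_k^{1/2}e_\sigma|^2
-\big\Vert z_{\sigma'}-w_{\sigma'}[(\Delta p,X_{\sigma'}\Delta p)]\big\Vert_S^2 .
$$
Since $\Delta p$ vanishes outside $\{\sigma<\sigma'\}$, the last squared norm is at least
$$
\Vert z_{\sigma'}\Vert_S^2-C\,\Vert 1_{\{\sigma<\sigma'\}}z_{\sigma'}\Vert~\Vert\Delta p\Vert .
$$
We sum along the chain. The terms $\Vert z_\sigma\Vert_S^2-\Vert z_{\sigma'}\Vert_S^2$ telescope. The martingale increments $\Delta p$ are orthogonal, so $\sum\Vert\Delta p\Vert^2\leq\Vert F\Vert^2$. A given cube occurs at most once as a cube of $\sigma'$ on which $\sigma<\sigma'$, so $\sum\Vert1_{\{\sigma<\sigma'\}}z_{\sigma'}\Vert^2\leq Z^2$. Therefore
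$$
\sum\Vert(X_{\sigma'}-X_\sigma)p_\sigma\Vert^2\lesssim T^2+G^2 .
$$
It remains to write $q_{\sigma'}-q_\sigma=X_{\sigma'}\Delta p+(X_{\sigma'}-X_\sigma)p_\sigma$.
\end{proof}

The singular values enter only in the next lemma.

\begin{lem}\label{lem-gron}
We have $T_*\lesssim e^{C\mu}\,G$.
\end{lem}

\begin{proof}
\emph{Finite rank approximations.} Let $\eta_j=\esssup_xs_j(A(x)-A_0)$, so that $\eta_j\leq2\kappa$. Let $i\geq0$. If $\eta_{2^i}\leq1/2$, we define $A^{(i)}(x)-A_0$ by keeping the first $2^i-1$ terms of a measurable singular value decomposition of $A(x)-A_0$. Otherwise we set $A^{(i)}=A_0$. In both cases $\re A^{(i)}\geq I/2$ and $\Vert A^{(i)}\Vert_\infty\leq2\kappa$. With $\Vert\cdot\Vert_F$ the Frobenius norm, we also have
$$
\Vert A-A^{(i)}\Vert_\infty\lesssim\eta_{2^i},\qquad \Vert A^{(i)}(x)-A_0\Vert_F^2\lesssim2^i .
$$
We mark with $(i)$ the objects attached to $A^{(i)}$. By (\ref{bound}) and (\ref{stab}),
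\begin{equation}\label{approx}
\Vert w_\sigma[e]-w^{(i)}_\sigma[e]\Vert\lesssim\eta_{2^i}\,\Vert e\Vert .
\end{equation}
For the constant coefficient $A_0$, the solution of (\ref{cell}) is the same in every cube: $\zeta=0$ and $w=w^0(e):=(\re A_0)^{-1}(q-A_0p)$. Apply (\ref{stab}) to the pair $(A^{(i)},A_0)$, and sum the squares over $e$ in an orthonormal basis of $\CC^{2r}$. For every cube $Q$ we obtain
$$
\sum_e\int_Q|w_Q^{(i)}(e)-w^0(e)|^2\lesssim\int_Q\Vert A^{(i)}-A_0\Vert_F^2\lesssim2^i\,|Q| .
$$
We use this for a cube of $\Da_k$ and for its subcubes in $\Da_{k_1}$. Then (\ref{stop}), written for $A^{(i)}$, yields $E_k\sum_{k\leq l<k_1}\tr\tau_l^{(i)}\lesssim2^i$. Consequently the scalar functions
$$
c_k=\frac1{k_1-k_0}+\sum_{i\geq0}4^{-i}\,\tr\tau_k^{(i)}\qquad(k_0\leq k<k_1),
$$
which are constant on the cubes of $\Da_k$, satisfy
\begin{equation}\label{carl}
E_k\sum_{k\leq l<k_1}c_l\lesssim1 .
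\end{equation}

\emph{A sequence of chains.} Put $\nu_k=\sum_{k_0\leq l\leq k}c_l$. For $j,n\geq0$, let $\sigma_{j,n}$ be the first $k\in[k_0,k_1)$ with $\nu_k\geq n2^{-j}$, or $k_1$ if there is none. The $\nu_k$ are bounded, so $(\sigma_{j,n})_n$ is a chain for each $j$. Let $T_j$ and $V_j$ be the associated quantities. For $k_0\leq k<k_1$,
$$
\sigma_{j,n}\leq k<\sigma_{j,n+1}\quad\Longleftrightarrow\quad n2^{-j}\leq\nu_k<(n+1)2^{-j}.
$$
When $2^j\geq k_1-k_0$, each of these intervals contains at most one $k$, and so $T_j=T_*$.

We first check the crude bound
\begin{equation}\label{crude}
T_j\lesssim2^{j/2}\,\Vert F\Vert .
\end{equation}
For $k_0\leq k<k_1$, let $N_k$ be the number of $n$ such that $\sigma_{j,n}=k$. By (\ref{bound}) and (\ref{stop}), we have $T_j^2\lesssim\int\sum_kN_k|p_k|^2$. The function $N_k$ is constant on the cubes of $\Da_k$, and $\sum_{l\geq k}N_l\leq2+2^j\sum_{l\geq k}c_l$. The scalar martingale Carleson embedding theorem states that
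$$
\int\sum_kN_k\,(E_k|F|)^2\leq4\,\sup_k\Big\Vert E_k\sum_{l\geq k}N_l\Big\Vert_\infty\Vert F\Vert^2 .
$$
Together with (\ref{carl}), it gives (\ref{crude}).

\emph{Passing from one chain to the next.} Let $j\geq1$. Since $\sigma_{j,2n}=\sigma_{j-1,n}$, the triangle inequality gives
$$
T_j\leq T_{j-1}+\Big(\sum_{n~{\rm odd}}\int\sum_{\sigma_{j,n}\leq k<\sigma_{j,n+1}}|\tau_k^{1/2}u_n|^2\Big)^{1/2},
\qquad u_n:=e_{\sigma_{j,n}}-e_{\sigma_{j,n-1}} .
$$
Fix an odd $n$, and write $\sigma=\sigma_{j,n}$ and $\sigma'=\sigma_{j,n+1}$. The function $u_n$ is constant on the cubes of $\sigma$. Where $u_n\neq0$ we have $\sigma_{j,n-1}<\sigma$, hence $\nu_{\sigma-1}\geq(n-1)2^{-j}$. It follows that
$$
\sum_{\sigma\leq k<\sigma'}c_k\leq2^{1-j}\qquad\mbox{on }\{u_n\neq0\}.
$$
Take $i=\lfloor j/4\rfloor$. Since $\Vert\tau_k^{(i)}\Vert\leq4^ic_k$, identity (\ref{stop}) for $A^{(i)}$ gives
$$
\Vert w^{(i)}_{\sigma'}[u_n]-w^{(i)}_\sigma[u_n]\Vert\lesssim2^{-j/4}\,\Vert u_n\Vert .
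$$
We return to $A$ by (\ref{approx}), and use (\ref{stop}) for $A$. The approximation error is thus paid only at the two ends of the interval, and we find
$$
\int\sum_{\sigma\leq k<\sigma'}|\tau_k^{1/2}u_n|^2\lesssim\epsilon_j^2\,\Vert u_n\Vert^2
\qquad\mbox{with}\qquad\epsilon_j=\eta_{2^{\lfloor j/4\rfloor}}+2^{-j/4}.
$$
Hence $T_j\leq T_{j-1}+C\epsilon_jV_j$. By lemma~\ref{lem-var} there is a constant $C_1=C_1(\kappa)$ such that
\begin{equation}\label{gron}
T_j+G\leq(T_{j-1}+G)+C_1\epsilon_j\,(T_j+G).
\end{equation}

\emph{Iteration.} The sequence $(\epsilon_j)$ decreases. As $\sum_i\eta_{2^i}\leq3\mu$, we have $\sum_j\epsilon_j\lesssim1+\mu$. The indices $j\geq1$ with $C_1\epsilon_j>1/2$ therefore form an interval $1\leq j\leq J$, possibly empty, with $0\leq J\lesssim1+\mu$. For $j>J$, inequality (\ref{gron}) gives $T_j+G\leq e^{2C_1\epsilon_j}(T_{j-1}+G)$. Starting from (\ref{crude}) at $j=J$, we conclude that
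$$
T_*\lesssim2^{J/2}\exp\Big(2C_1\sum_j\epsilon_j\Big)\,G\lesssim e^{C\mu}\,G .\qedhere
$$
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop-main}]
By lemmas~\ref{lem-var} and~\ref{lem-gron}, for every choice of the grids,
\begin{equation}\label{bsum}
\sum_{k_0\leq k<k_1}b_k^2\leq2\,(T_*^2+V_*^2)\lesssim e^{C\mu}\left(\Vert F\Vert^2+Z\,\Vert F\Vert\right).
\end{equation}
Let $R_k$ be the union of the rims of the cubes of $\Da_k$. We apply lemma~\ref{lem-cacc} to $z_k$ in each of these cubes. Since $E_{k+1}z_k=E_{k+1}(z_k-z_{k+1})$, estimate (\ref{incr}) gives
$$
\Vert z_k\Vert^2\leq Cb_k^2+4\,\Vert1_{R_k}z_{k+1}\Vert^2 .
$$
Given $\Da_{k+1}$, the function $z_{k+1}$ is fixed, and each cube of $\Da_{k+1}$ lies in $R_k$ with probability at most $1/8$. So $\EE\Vert z_k\Vert^2\leq C\,\EE b_k^2+\frac12\,\EE\Vert z_{k+1}\Vert^2$. Summing over $k_0\leq k<k_1$ and using (\ref{bsum}), we get
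$$
\EE Z^2\lesssim e^{C\mu}\left(\Vert F\Vert^2+(\EE Z^2)^{1/2}\,\Vert F\Vert\right).
$$
Since $\EE Z^2$ is finite, this shows that $\EE Z^2\lesssim e^{2C\mu}\Vert F\Vert^2$. We insert this bound in (\ref{bsum}), and let $k_0\to-\infty$ and $k_1\to\infty$.
\end{proof}

\subsection*{Back to the square root}

Let $f\in H^1$, take $F=\nabla f$, and put $\bar b_k=(\EE b_k^2)^{1/2}$. The averaged operator $\EE E_k$ is the Fourier multiplier with symbol
$$
\gamma_k(\xi)=\prod_{1\leq i\leq d}\left(\frac{\sin(t_k\xi_i/2)}{t_k\xi_i/2}\right)^2 .
$$
It satisfies $0\leq1-\gamma_k\leq\min(1,t_k^2|\xi|^2)$ and $|\xi|^2\gamma_k\leq4d/t_k^2$. Put $f_k=\EE E_kf$. Then $\EE p_k=\nabla f_k$, and by Plancherel's theorem
\begin{equation}\label{lp}
\sum_kt_k^{-2}\,\Vert f-f_k\Vert^2\lesssim\Vert\nabla f\Vert^2 .
\end{equation}

Fix $k$ and a unit vector $u\in L^2$, and let $g=t_k(1+t_k^2L^*)^{-1}u$. By accretivity,
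$$
\Vert g\Vert\leq t_k,\qquad\Vert\nabla g\Vert\leq1,\qquad\Vert L^*g\Vert\leq2/t_k .
$$
In each cube of $\Da_k$ we pair (\ref{cell}), written for $e_k$, with $\nabla g$. The term $\psi$ drops out. Summing over the cubes and taking expectations, we find
\begin{equation}\label{split}
\langle\Theta_{t_k}f,u\rangle=\langle f,L^*g\rangle
=\langle f-f_k,L^*g\rangle+\EE\langle q_k,\nabla g\rangle-\EE\langle Sz_k,\nabla g\rangle-\EE\langle\theta_k,L^*g\rangle .
\end{equation}

The functions $\theta_l$ and $\theta_{l+1}$ vanish on the boundary of each cube of $\Da_l$. By Poincar\'e's inequality and (\ref{incr}), we have $\Vert\theta_l\Vert\lesssim t_l\Vert F\Vert$ and $\Vert\theta_l-\theta_{l+1}\Vert\lesssim t_lb_l$. Hence
$$
\EE\Vert\theta_k\Vert\lesssim t_k\sum_{l\geq k}\rho^{k-l}\,\bar b_l .
$$
Next, since $\rho\geq4\sqrt d$, for $l\leq k$ we have
$$
\EE\Vert E_l\nabla g\Vert^2=\langle\EE E_l\nabla g,\nabla g\rangle\leq\min\left(1,4d\,t_k^2/t_l^2\right)\leq4^{l-k}.
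$$
Both $q_l$ and $q_{l-1}$ are constant on the cubes of $\Da_l$. Thus $\EE\langle q_l,\nabla g\rangle\to0$ as $l\to-\infty$, and
$$
|\EE\langle q_k,\nabla g\rangle|\leq\sum_{l\leq k}|\EE\langle q_l-q_{l-1},E_l\nabla g\rangle|\leq\sum_{l\leq k}2^{l-k}\,\bar b_{l-1}.
$$
Taking the supremum over $u$ in (\ref{split}) now gives
$$
\Vert\Theta_{t_k}f\Vert\lesssim t_k^{-1}\Vert f-f_k\Vert+\left(\EE\Vert z_k\Vert^2\right)^{1/2}+\sum_l2^{-|k-l|}\,\bar b_l .
$$
By (\ref{lp}), proposition~\ref{prop-main} and Young's inequality, $\sum_k\Vert\Theta_{t\rho^{-k}}f\Vert^2\lesssim e^{C\mu}\Vert\nabla f\Vert^2$. We integrate over $t\in[1,\rho]$ against $dt/t$. Since $\log\rho\lesssim\log(2d)$, we obtain
\begin{equation}\label{sq}
\int_0^\infty\Vert\Theta_sf\Vert^2~\frac{ds}{s}\lesssim\log(2d)~e^{C\mu}\,\Vert\nabla f\Vert^2 .
\end{equation}

Now let $m=\infty$. Compress $A$ and $A_0$ to the gradients of the first $n$ components. This preserves the ellipticity bounds and does not increase singular values. If $f$ has finitely many nonzero components, the resolvents of the compressed systems applied to $f$ are Galerkin approximations of $(1+s^2L)^{-1}f$. They converge by C\'ea's lemma. As $s\Theta_s=1-(1+s^2L)^{-1}$, Fatou's lemma gives (\ref{sq}) for such $f$. By density and Fatou's lemma again, (\ref{sq}) holds for all $f\in H^1$.

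For any $m$, estimates (\ref{quad}) and (\ref{sq}) give $H^1\subset\dom(L^{1/2})$ and the upper bound in (\ref{kato}). The same applies to $A^*$. For $f\in\dom(L)$ we deduce
$$
\Vert\nabla f\Vert^2\leq\re\langle Lf,f\rangle=\re\langle L^{1/2}f,(L^*)^{1/2}f\rangle\leq K\,\Vert L^{1/2}f\Vert\,\Vert\nabla f\Vert .
$$
Since $\dom(L)$ is a core for $L^{1/2}$, the lower bound and the reverse inclusion follow.\qed

\section{Proof of theorem~\ref{th-sharp}}

For a square matrix $a$, let $a_l$ be its leading $(l\times l)$-block. We write $\one$ for a vector of ones of any length.

\begin{lem}\label{lem-matrix}
Let $n\geq0$, $N=3^n$ and $\beta_0,\ldots,\beta_{n-1}\in[0,1/4]$. There is a real $(N\times N)$-matrix $a$ with the following properties. The matrix $a-I$ is skew-symmetric. Its singular values are $\sqrt3\,\beta_k$ with multiplicity $2\cdot3^k$, for $0\leq k<n$, together with one zero. The last coordinates $\alpha_l$ of the vectors $a_l^{-1}\one$ are positive, and
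$$
\frac1N\sum_{1\leq l\leq N}\alpha_l\geq\Pi:=\prod_{0\leq k<n}\left(1+\beta_k/6\right).
$$
\end{lem}

\begin{proof}
We start from the matrix $(1)$ and apply the following step with $\beta=\beta_{n-1},\ldots,\beta_0$ in turn. Given a matrix $a$ of size $N$, with $a-I$ skew-symmetric and $a\one=\one$, put
$$
a'=I_3\otimes a+\beta\,R\otimes\frac{\one\one^T}{N},\qquad
R=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.
$$
Then $a'-I$ is skew-symmetric and $a'\one=\one$. The term containing $R$ acts on the vectors which are constant on each of the three blocks, while $I_3\otimes(a-I)$ acts on their orthogonal complement. The singular values of $R$ are $\sqrt3,\sqrt3,0$. This gives the assertion on singular values.

Let $g_l=\one^Ta_l^{-1}\one/N$. We have $0\leq g_l\leq1$ and $g_N=1$. Consider the leading block of $a'$ of size $(i-1)N+l$, where $1\leq i\leq3$ and $1\leq l\leq N$. Put $l_j=N$ for $j<i$ and $l_i=l$. This block maps the vector $(y_j\,a_{l_j}^{-1}\one)_{j\leq i}$ to $\one$ as soon as
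$$
y_j+\beta\sum_{j'\leq i}R_{jj'}\,g_{l_{j'}}\,y_{j'}=1\qquad(1\leq j\leq i).
$$
Solving these systems for $i=1,2,3$, we find that $\alpha'_{(i-1)N+l}=y_i\,\alpha_l$, where respectively
$$
y_1=1,\qquad y_2=\frac{1+\beta}{1+\beta^2g_l}\geq1+\frac\beta2,\qquad
y_3=\frac{1+3\beta^2}{1+\beta^2+2\beta^2g_l}\geq1 .
$$
So each step multiplies the mean of the $\alpha_l$ by at least $1+\beta/6$.
\end{proof}

Let $N=3^n\leq r$, and apply the lemma with $\beta_k=\eta_{3^{k+1}}/4$. Then $\Vert a\Vert\leq2$ and $s_j(a-I)\leq\eta_j$ for every $j$. Let $v_l\in\RR^N$ be the last column of $(a_l^T)^{-1}$, completed by zeros. Then
\begin{equation}\label{vl}
|v_l|\leq1,\qquad(v_l)_j=0\ \mbox{ for }j>l,\qquad(a^Tv_l)_j=0\ \mbox{ for }j<l,\qquad\one^Tv_l=\alpha_l .
\end{equation}
In particular $|\sum_lv_l|\geq\sqrt N\,\Pi$.

Each coordinate $j$ of $\CC^r$ corresponds to a space variable $x_{i(j)}$ and to a basis vector $\omega_j$ of $\CC^m$. Let $\lambda_j=\Lambda2^{-j}$, with $\Lambda$ large. On a unit cube $Q$ we set
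$$
H(x)=D(x)\,(a-I)\,D(x)^*,\qquad D(x)=\mathrm{diag}\left(e^{\mathrm{i}\lambda_jx_{i(j)}}\right)_{j\leq N},
$$
on the first $N$ coordinates, and $H(x)=0$ on the others. Outside $Q$, we let $H$ be any admissible function. Put $A=I+H$ and $L=L_A$. Choose $\chi\in C_c^\infty(Q)$ with $\Vert\chi\Vert=1$, and define
$$
h_l(x)=\sum_{j\leq N}\frac{(v_l)_j}{\mathrm{i}\lambda_j}~e^{\mathrm{i}\lambda_jx_{i(j)}}\,\omega_j,\qquad
u_l=\chi h_l,\qquad u=\sum_{l\leq N}u_l .
$$
Since $A$ is smooth in $Q$, the functions $u_l$ belong to $\dom(L)\cap\dom(L^*)$. We have $\nabla h_l=Dv_l$, and so
$$
A^*\nabla u_l=\chi\,Da^Tv_l+A^*(h_l\otimes\nabla\chi).
$$
As $\Lambda\to\infty$ we have $h_l=O(1/\Lambda)$, $\nabla h_l=O(1)$ and $\nabla A=O(\Lambda)$ in $Q$. The divergence of the last term therefore stays bounded. Using (\ref{vl}), we obtain for $\Lambda$ large enough
$$
\Vert u_l\Vert\leq2/\lambda_l,\qquad\Vert L^*u_l\Vert\leq5\lambda_l,\qquad
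\Vert u\Vert\leq\Vert\nabla u\Vert,\qquad\Vert\nabla u\Vert\geq\sqrt N\,\Pi/2 .
$$
The first two bounds give
$$
\Vert sL^*(1+s^2L^*)^{-1}u\Vert\leq5\sum_{l\leq N}\min\left(s\lambda_l,(s\lambda_l)^{-1}\right).
$$
The last sum is at most $4$, and its integral against $ds/s$ is $2N$. By (\ref{quad}), $\Vert(L^*)^{1/2}u\Vert\leq C\sqrt N$ with $C$ universal. On the other hand $\Vert\nabla u\Vert^2=\re\langle Lu,u\rangle\leq\Vert L^{1/2}u\Vert\,\Vert(L^*)^{1/2}u\Vert$. We conclude that
\begin{equation}\label{lower}
\Vert L^{1/2}u\Vert\geq c\,\Pi\,\Vert u\Vert_{H^1}
\end{equation}
with a universal $c>0$, whatever the values of $H$ outside $Q$.

For (i), choose $n$ with $3^n\leq r<3^{n+1}$, and take $H=0$ outside $Q$. Then
$$
\sum_{j\leq r}\frac{\eta_j}{j}\leq2\sum_{0\leq k\leq n}\eta_{3^k}\leq2+8\sum_{k<n}\beta_k\leq2+56\log\Pi,
$$
and (\ref{lower}) gives the result.

For (ii), we carry out the construction for every $n$, on disjoint unit cubes, and set $H=0$ elsewhere. Replacing $H$ by $\epsilon H$ amounts to replacing each $\beta_k$ by $\epsilon\beta_k$. The same values of $\Lambda$ work for all $\epsilon\in(0,1]$, because the error terms above involve $a$ and $v_l$ only through the bounds $\Vert a\Vert\leq2$ and $|v_l|\leq1$. Since $\sum_k\epsilon\beta_k=\infty$, inequality (\ref{lower}) shows that $L_{I+\epsilon H}^{1/2}$ is not bounded from $H^1$ to $L^2$. By the closed graph theorem, its domain does not contain $H^1$.\qed

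\section{Proof of theorem~\ref{th-taylor}}\label{sec-taylor}

We have $\varphi(\lambda A)=\lambda^{1/2}\varphi(A)$ for $\lambda>0$. Theorem~\ref{th-kato} thus shows that $H\mapsto\varphi(A+H)$ is locally bounded for $\vertiii{\cdot}$ on the open set of the statement.

Let $L_z$ be the operator whose coefficient runs over a complex line in this set. By the Lax--Milgram theorem, its resolvents are holomorphic in $z$. So is, for $\epsilon>0$, the operator
$$
L_z^{1/2}(1+\epsilon L_z)^{-1}=\frac2\pi\int_0^\infty L_z(1+s^2L_z)^{-1}(1+\epsilon L_z)^{-1}\,ds,
$$
since the integrand has norm at most $2\min(\epsilon^{-1},s^{-2})$. Applied to $f\in H^1$, these operators give vectors of norm at most $\Vert L_z^{1/2}f\Vert$, which converge to $L_z^{1/2}f$ as $\epsilon\to0$. By Vitali's theorem, $z\mapsto L_z^{1/2}f$ is holomorphic. A locally bounded operator valued map which is strongly holomorphic on complex lines is holomorphic in the sense of Fr\'echet. This proves the first assertion. It also proves the convergence of the Taylor series when $\Vert H\Vert_\infty<1$.

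Let $H\neq0$ and $\delta=(2\Vert H\Vert_\infty+\Vert H\Vert_\Ma/n)^{-1}$. For $|z|\leq\delta$, both $2(A+zH)$ and $2A_0$ belong to $\Ea_{3\kappa}$, and $\Vert2(A+zH)-2A_0\Vert_\Ma\leq4(\mu+n)$. By theorem~\ref{th-kato},
\begin{equation}\label{disc}
\sup_{|z|\leq\delta}\vertiii{\varphi(A+zH)}\leq C\,\sqrt{\log(2d)}~e^{C(\mu+n)} .
\end{equation}
Cauchy's inequality on this disc gives (\ref{taylor}). Under the additional assumptions, the segment $A+\epsilon H$, $0\leq\epsilon\leq1$, lies in the convex set $\Ea_\kappa$, and $\Vert A+\epsilon H-A_0\Vert_\Ma\leq2\mu$. After enlarging $C$, the remainder estimate follows from (\ref{taylor}) and the formula
$$
\overline{\nabla}^{n}\varphi[A,H]=\frac1{(n-1)!}\int_0^1(1-\epsilon)^{n-1}~\nabla^n\varphi(A+\epsilon H)\cdot H~d\epsilon .
$$
The theorem is proved.\qed

\medskip

Finally we check (\ref{matrix}). Take $d=1$, let $m$ be the size of $P$, and choose $A=A_0=I$ and $H(x)=U(x)\,h\,U(x)^*$ with $U(x)=\exp(\mathrm{i}xP^{1/2})$. After conjugation by $U$ and by the Fourier transform, $\nabla$ becomes the multiplication by $\mathrm{i}(\xi+P^{1/2})$. The operator $L_{I+zH}$ becomes the multiplication by
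$$
(\xi+P^{1/2})\,(I+zh)\,(\xi+P^{1/2}).
$$
This symbol equals $P+zE$ at $\xi=0$, and for $|z|\leq\delta$ its principal square root is continuous in $\xi$ near $0$. So (\ref{disc}) gives $\Vert(P+zE)^{1/2}P^{-1/2}\Vert\leq Ce^{Cn}$ for $|z|\leq\delta$, and Cauchy's inequality yields (\ref{matrix}).

\end{document}
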